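\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title{Low-rank Approximation with Two Nonzeros per Row:\\
Universal Multipliers, Near-Gaussian Errors, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item Random multipliers with a handful of nonzeros per row work well in low-rank approximation. The known worst-case guarantees, however, need either a number of nonzeros that grows with the target rank $r$ or a number of columns superlinear in $r$.
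\item We prove that \emph{two} entries $\pm1$ per row and $O(r/\epsilon)$ columns give a Frobenius error within a factor $1+\epsilon$ of the optimum, with probability $0.99$, for every input matrix. One entry per row requires order $r^2$ columns.
\item For $q\ge3$ entries per row and $r+p$ columns, the classical Gaussian bound $1+r/(p-1)$ on the squared error ratio becomes $1+r/(p-\frac r{q-1})$, asymptotically in $r$ and outside an event of vanishing probability. Thus sparsity costs at most about $r/(q-1)$ extra columns.
\item The same multipliers embed every fixed subspace with polylogarithmic distortion. Three entries per row and $O(d/\epsilon)$ columns suffice for Least Squares Regression with $d$ unknowns.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{The problem of very sparse multipliers and our results in brief}

Randomized low-rank approximation starts by multiplying an input matrix $M$ by a thin random matrix $B$. Pan, Zhao and Svadlenka \cite{PZS} observed that extremely sparse multipliers are about as accurate as Gaussian ones, and they sought an explanation. Their dual theorem \cite[Theorem 1.4]{PZS} gives one when the \emph{input} is random, namely, close to a product of two Gaussian factors.

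For an arbitrary input, the standard analysis first shows that $B^T$ is well-conditioned on the leading right singular space of $M$. This is false for the standard multipliers with $O(r)$ columns and $O(1)$ nonzeros per row, although such multipliers are the ones recommended in practice \cite{CEMT}.

We prove that they nevertheless work for every input. Low-rank approximation needs only a left inverse of the sketched singular basis that is small on average. We construct one as a sum over non-backtracking walks.

\subsection{Some definitions}

\begin{itemize}
\item All matrices are real, and arithmetic is exact. $\nnz(M)$ is the number of nonzero entries of $M$.
\item $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(s)}$ are the spectral, Frobenius and Schatten $s$-norms. $\preceq$ is the positive semidefinite order, and $M^+$ is the pseudo inverse.
\item $M_r$ is a rank-$r$ truncated SVD of $M$, and $\tau_r=\|M-M_r\|_F$.
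\item $C$ denotes sufficiently large absolute constants, which can change from line to line. Constants $C_q$ and $C_s$ depend only on their subscripts.
\end{itemize}

\subsection{The basic algorithm}

\begin{algorithm}\label{alg}
{\rm (Cf. \cite[Algorithm 4.1]{HMT} and \cite[Algorithm 1.1]{PZS}.)}
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$ and integers $r\le\min\{m,n\}$ and $l=r+p$.
\item[{\sc Initialization:}] Generate a random $n\times l$ matrix $B$.
\item[{\sc Computations:}] Compute $MB$ and an orthonormal basis $Q$ of its range. Output $\tilde M=QQ^TM$ in factored form.
\end{description}
\end{algorithm}

We estimate $\Delta=\|M-(\tilde M)_r\|_F$. This is the smallest error of a matrix of rank at most $r$ whose columns lie in the range of $MB$. In particular, $\|M-\tilde M\|_F\le\Delta$.

The benchmark is the bound for Gaussian multipliers \cite[Theorem 10.5 and its proof]{HMT}:
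\begin{equation}\label{gauss}
\E\|M-\tilde M\|_F^2\le\Big(1+\frac r{p-1}\Big)\tau_r^2\qquad(p\ge2).
\end{equation}
Gaussian multipliers are optimal for the worst-case expected error \cite{EW}.

\subsection{The choice of multipliers}

\begin{definition}
Let $l=qk$. A {\em $q$-sparse multiplier} is a matrix $B=(B_1~|~\dots~|~B_q)$ with $n\times k$ blocks, where row $i$ of $B_g$ has a single nonzero entry $d_g(i)$, in column $h_g(i)$. All signs $d_g(i)\in\{\pm1\}$ and indices $h_g(i)\in\{1,\dots,k\}$ are uniform and independent.
\end{definition}

This family is known as SparseStack \cite{NN,CEMT}, and for $q=1$ as CountSketch. The product $MB$ costs at most $q\nnz(M)$ additions and subtractions.

The sparsest multipliers of \cite{PZS} consist of $l$ columns of a sparse square matrix. They have zero rows when $l\ll n$, and so cannot work for all inputs. Here every row has $q$ nonzeros. For $q\ge2$ write
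\begin{equation}\label{mu}
\mu=\frac r{(q-1)k}=\frac{q}{q-1}\cdot\frac rl .
\end{equation}
Then $\mu<1$ if and only if $p>r/(q-1)$.

\subsection{Main theorems and their implications}

None of the following bounds depends on $m$, $n$, or the singular vectors of the input.

\begin{theorem}[Two nonzeros suffice]\label{th1}
Let $B$ be $q$-sparse, $q\ge2$, and $l\ge Cr$. For every $M$ there is an event $\cE$ of probability at least $1-C(r/l)^2$ such that
\[
\E(\Delta^2\mid\cE)\le(1+Cr/l)\,\tau_r^2 .
\]
\end{theorem}

Since $\Delta\ge\tau_r$, Markov's inequality gives $\Delta\le(1+\epsilon)\tau_r$ with probability $0.99$ for $q=2$, $0<\epsilon\le1$, and $l=O(r/\epsilon)$.

\begin{theorem}[The price of sparsity]\label{th2}
Let $B$ be $q$-sparse, $q\ge3$, and $p>r/(q-1)$. Suppose that $\eta=C(1-\mu)^{-C}r^{-1/3}\le1/2$. For every $M$ there is an event $\cE$ of probability at least $1-\eta$ such that
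\begin{equation}\label{main}
\E(\Delta^2\mid\cE)\le\Big(1+(1+\eta)\,\frac r{p-\frac r{q-1}}\Big)\tau_r^2 .
\end{equation}
\end{theorem}

For example, let $l=2r$ and $r\to\infty$. The factor in (\ref{gauss}) tends to $2$. The factor in (\ref{main}) tends to $3$, $5/2$ and $13/6$ for $q=3$, $4$ and $8$, respectively. Moreover, any fixed ratio $l/r>1$ is supported by a fixed number of nonzeros per row.

\begin{theorem}[Conditioning]\label{th3}
Let $q$, $r$ and $l$ satisfy the assumptions of Theorem \ref{th1} or \ref{th2}. Let $V$ be an $n\times r$ matrix with orthonormal columns, and write $G=V^TBB^TV/q$. There is an event $\cE$, with the probability stated in that theorem, on which $G$ is nonsingular and
\[
\E\big(\|G\|+\|G^{-1}\|\ \big|\ \cE\big)\le Cq^2\Big(\frac{\ln(3r)}{1-\mu}\Big)^C .
\]
\end{theorem}

\begin{theorem}[Least Squares Regression]\label{th4}
Let $A$ be an $n\times d$ matrix, let $B$ be $q$-sparse, $q\ge3$, and let $l\ge C_qd$. There is an event $\cE$ of probability at least $1-C_q(d/l)^2$ such that, for every fixed vector $b$, a minimizer $\tilde x$ of $\|B^T(Ax-b)\|$ satisfies
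\[
\E\big(\|A\tilde x-b\|^2\mid\cE\big)\le(1+C_qd/l)\min_x\|Ax-b\|^2 .
\]
\end{theorem}

In \cite[Section 6.1]{PZS} it is asked whether sparse sketches can solve regression without a larger sketch dimension, and an answer is given for Gaussian inputs. Theorem \ref{th4} answers this for all inputs, up to a constant factor.

\subsection{Related work, novelties, and limitations}

Table \ref{tab} lists the bounds that follow from the known sparse subspace embeddings by the standard reduction \cite{S06,CW}.

\begin{table}[ht]
\caption{Multipliers giving $\Delta\le(1+\epsilon)\tau_r$ with probability $0.99$ for every input}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|}\hline
source & nonzeros per row & columns\\\hline
\cite{CW,NN} & $1$ & $O(r^2+r/\epsilon)$\\
\cite{C16}, fixed $\gamma>0$ & $O(1/\gamma)$ & $O(r^{1+\gamma}\log r+r/\epsilon)$\\
\cite{CDDR} & $O(\log^4r)$ & $O(r/\epsilon)$\\
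\cite{H26} & $O(\log r)$ & $O(r/\epsilon)$\\
Theorem \ref{th1} & $2$ & $O(r/\epsilon)$\\\hline
\end{tabular}
\end{center}
\end{table}

Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} use a one-sided embedding property. They prove constant-factor errors for $q=O(\log r)$ and report that $q=4$ works in experiments. Their property alone does not imply $(1+\epsilon)$-accuracy \cite{TW}. Constant sparsity was known to suffice for sufficiently incoherent subspaces \cite{BDN}. Cheung, Kwok and Lau \cite{CKL} preserve exact rank with two random elements of a large field per row, without a bound on conditioning or approximation error.

Several of our tools are borrowed. The passage from $q=1$ to $q=2$ parallels cuckoo hashing \cite{PR}. Our left inverse resembles a linear message-passing iteration (cf. \cite{DMM}). Restricting walks to be self-avoiding, or to have at most one cycle, is a technique of \cite{Ma,F,B}. Lemma \ref{euler} is a variant of the graph-sum bound of \cite{MS}, and Section \ref{slsr} uses leave-one-out stability in the spirit of \cite{BE}. The new steps are the exact left inverse, its estimate for an arbitrary subspace, and the passage from this estimate to the least squares solution.

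Our constants are not optimized, so Theorem \ref{th2} is informative only for large $r$. We do not claim that the term $r/(q-1)$ is optimal for $q\ge3$, and we prove no relative-error bound in the spectral norm.

\subsection{Organization of the paper}

\begin{itemize}
\item Section \ref{sfail} explains which restrictions in the theorems are unavoidable.
\item Section \ref{sinv} constructs the left inverse.
\item Section \ref{sprf} proves Theorems \ref{th1}--\ref{th3}.
\item Section \ref{sext} proves Theorem \ref{th4} and gives two further extensions.
\item The Appendix collects auxiliary results.
\end{itemize}

\section{Unavoidable Failures of Very Sparse Multipliers}\label{sfail}

Let $M=\diag(I_r,O)$, as in \cite[Example 3.1]{PZS}, and let $V$ consist of the first $r$ coordinate vectors. Then $\tau_r=0$, so any relative-error bound requires the first $r$ rows of $B$ to be linearly independent. Standard occupancy estimates give the following.

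\medskip
{\bf One nonzero is too few.} For $q=1$ these rows are independent with probability $\prod_{i<r}(1-i/l)\le\exp(-r(r-1)/(2l))$.

\medskip
{\bf An exceptional event is necessary.} For $q=2$, two given rows are proportional with probability $1/(2k^2)$. Hence, for $2\le r\le k$, the failure probability is at least of order $(r/l)^2$, as in Theorem \ref{th1}.

\medskip
{\bf Oversampling must be proportional to $r$.} A column of $B$ vanishes in the first $r$ rows with probability $(1-1/k)^r$. For fixed $q$ and large $r$, success therefore requires $p\ge(e^{-q}-o(1))\,l$.

\medskip
{\bf Distortion is unbounded.} For fixed $q$ and $l=O(r)$, with probability tending to one some column has $\Omega(\log r/\log\log r)$ nonzeros in the first $r$ rows. Then $\|G\|$ is at least of this order, whereas $G$ has unit diagonal. Thus a power of $\log r$ is needed in Theorem \ref{th3}.

\section{Generation of a Left Inverse}\label{sinv}

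\subsection{From approximation to left inverses}

\begin{lemma}\label{red}
Let $V$ consist of $r$ leading right singular vectors of $M$, and let $u_i$, $i>r$, be the remaining ones. If $LV=I_r$ and the columns of $L^T$ lie in the range of $B$, then
\[
\Delta^2\le\tau_r^2+\sum_{i>r}\sigma_i(M)^2\|Lu_i\|^2 .
\]
\end{lemma}

\begin{proof}
The matrix $ML^TV^T$ has rank at most $r$, and its columns lie in the range of $MB$. For $M'=M-M_r$ we have $M-ML^TV^T=M'-M'L^TV^T$. The two terms on the right have orthogonal row spaces.
\end{proof}

From now on $V$ is any matrix with $n$ rows and \emph{at most} $r$ orthonormal columns, and $\mu<1$. Write
\[
P=VV^T,\qquad N_g=B_gB_g^T-I_n .
\]
The matrix $N_g$ has zero diagonal. For $i\ne i'$, its $(i,i')$ entry is $d_g(i)d_g(i')$ if $h_g(i)=h_g(i')$ and is $0$ otherwise.

\subsection{Walks and their graphs}\label{swalk}

A \emph{site} is a pair $(g,i)$ of a block and a row index. A \emph{hop} is a triple $(g,i,i')$ with $i\ne i'$. It visits the site $(g,i)$ and then the site $(g,i')$.

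A \emph{walk} $\gamma$ of length $|\gamma|=j$ is a sequence of $j$ hops in which consecutive hops belong to different blocks. Its matrix is
\[
X(\gamma)=H_1PH_2P\cdots PH_j .
\]
Here, if the $t$th hop is $(g,i,i')$, then $H_t$ agrees with $N_g$ in entry $(i,i')$ and is zero elsewhere. The empty walk has the matrix $I_n$.

We call the $2j$ visits of a walk its \emph{positions}. Consecutive positions are joined alternately by a hop and by a \emph{link}, which stands for a factor $P$.

The hops form a graph on the visited sites, and so do the links. Define a connected bipartite multigraph $\Gamma(\gamma)$ as follows.
\begin{itemize}
\item Its \emph{hop nodes} and \emph{link nodes} are the connected components of these two graphs, including isolated sites.
\item Its edges are the visited sites. Each site joins the two components that contain it.
\end{itemize}
The positions of $\gamma$, read in order, form a route through all edges of $\Gamma(\gamma)$. The route is \emph{non-backtracking}: it never uses the same edge twice in succession.

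Let $c(\gamma)$ be the cycle rank of $\Gamma(\gamma)$, that is, the number of edges minus the number of nodes plus one. Then $c(\gamma)=0$ if and only if no site is repeated, in which case we call $\gamma$ \emph{self-avoiding}. For the empty walk put $c(\gamma)=0$. When hops or links are added, old edges remain distinct and old nodes can only merge. Hence the cycle rank cannot decrease.

\subsection{The left inverse}

Set
\[
\theta=\max\{\sqrt\mu,\tfrac12\},\qquad
J=\Big\lceil\frac{2\ln r}{1-\theta}\Big\rceil,\qquad
c_*=\begin{cases}0,&q=2,\\1,&q\ge3.\end{cases}
\]
Let $\cW$ be the set of walks with $|\gamma|<J$ and $c(\gamma)\le c_*$. Let $\cW^+$ be the set of their extensions by one hop. Since $\cW$ is closed under taking prefixes, $\cW^+$ contains all nonempty walks of $\cW$.

Put $w_0=1$ and $w_j=q^{-1}(q-1)^{1-j}$ for $j\ge1$. Define
\[
Z_g=\sum_{\substack{\gamma\in\cW\\ \gamma\text{ does not end in block }g}}
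(-1)^{|\gamma|}w_{|\gamma|+1}V^TX(\gamma)V,
\qquad
L_0=\sum_{g=1}^qZ_gV^TB_gB_g^T .
\]
The empty walk occurs in every $Z_g$. The columns of $L_0^T$ lie in the range of $B$.

\begin{lemma}\label{ident}
We have $L_0V=I-D$, where
\begin{equation}\label{eqD}
D=\sum_{\gamma\in\cW^+\setminus\cW}(-1)^{|\gamma|}w_{|\gamma|}V^TX(\gamma)V .
\end{equation}
If $V^Tu=0$, then
\begin{equation}\label{eqLu}
L_0u=-\sum_{\gamma\in\cW^+}(-1)^{|\gamma|}w_{|\gamma|}V^TX(\gamma)u .
\end{equation}
\end{lemma}

\begin{proof}
Substitute $B_gB_g^T=I+N_g$. Since $qw_1=w_0$ and $(q-1)w_{j+1}=w_j$ for $j\ge1$,
\[
\sum_gZ_g=\sum_{\gamma\in\cW}(-1)^{|\gamma|}w_{|\gamma|}V^TX(\gamma)V .
\]
Multiplication by $V^TN_g$ appends a hop in block $g$ in all possible ways. Hence
\[
\sum_gZ_gV^TN_g=-\sum_{\gamma\in\cW^+}(-1)^{|\gamma|}w_{|\gamma|}V^TX(\gamma).
\]
This gives (\ref{eqLu}). In $L_0V$ the nonempty walks of $\cW$ cancel, which gives (\ref{eqD}).
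\end{proof}

Whenever $\|D\|<1$, the matrix $L=(I-D)^{-1}L_0$ can be used in Lemma \ref{red}.

\section{Proof of Theorems \ref{th1}, \ref{th2}, and \ref{th3}}\label{sprf}

\subsection{A moment bound for sums of walks}

Let $\mathcal S\subseteq\cW^+$ consist of walks of one length $j$. Assume that membership in $\mathcal S$ depends only on the blocks of the hops and on which positions visit equal sites. All sets used below have this property. Write $X=w_j\sum_{\gamma\in\mathcal S}X(\gamma)$. We study
\begin{equation}\label{trace}
\E\tr(PXRX^T)^s
\end{equation}
in two cases:
\begin{itemize}
\item $R=P$ and $s\ge1$, where (\ref{trace}) equals $\E\|V^TXV\|_{(2s)}^{2s}$;
\item $R=uu^T$ for a unit vector $u$, and $s=1$, where it equals $\E\|V^TXu\|^2$.
\end{itemize}

A term of (\ref{trace}) consists of $2s$ walks, every second one reversed, joined into a circle of $\nu=4js$ positions. The $2s$ joining links carry $P$ or $R$ and are called \emph{end links}. The other links are \emph{inner}. An inner link joins sites of different blocks.

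The \emph{pattern} of a term consists of the blocks of its hops and the partition $\pi$ of its positions into classes that visit the same site. The \emph{value} of a pattern is the sum of the expectations of its terms. Define $\Gamma(\pi)$ and $c(\pi)$ as in Section \ref{swalk}, using all hops and links of the circle. Then $c(\pi)\ge c(\gamma)$ for each of the $2s$ walks $\gamma$.

\begin{lemma}\label{moment}
There is an absolute constant $a$ with the following property. If $\Lambda=(4js)^{as}\le r/2$, then for every integer $c_0\ge0$ the absolute values of the patterns with $c(\pi)\ge c_0$ sum to at most
\[
\mu^{\min\{j,2\}}\,\theta^{2j}\,\Lambda\,(\Lambda/r)^{c_0}\tr R .
\]
\end{lemma}

\subsection{Proof of the moment bound}

Fix a pattern. Let $\beta$ and $\lambda$ be its numbers of hop nodes and link nodes. Write $t=|\pi|-\beta$ and $c=c(\pi)$, so that
\begin{equation}\label{rank}
\lambda-1=t-c .
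\end{equation}

{\bf Step 1: the random factor.} Averaging over the signs gives zero unless every class of $\pi$ has even size. Assume this, so that $|\pi|\le2js$. The product of the entries of the matrices $N_g$ is then the indicator that $h_g$ is constant on each hop component. Its expectation is $k^{-t}$.

\medskip
{\bf Step 2: degrees.} Every hop node has degree at least two. Consequently
\begin{equation}\label{tbound}
2t\ge|\pi|,\qquad t\ge\beta\ge\min\{j,2\}.
\end{equation}
A link node of degree one contains only end links, so $\Gamma(\pi)$ has at most $2s$ leaves. By Lemma \ref{graphs}(i), the degrees that exceed two sum to at most $6(c+s)$.

Call a link node \emph{plain} if it has degree two and contains an inner link. Its two classes then belong to different blocks. Every other link node has degree at least three or contains only end links. Hence at most $10(c+s)$ classes lie in link nodes that are not plain.

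\medskip
{\bf Step 3: the sum over indices.} We must sum the product of the link entries over all assignments of row indices to classes, where the classes of one block receive distinct indices. By M\"obius inversion, this sum equals
\[
\sum_\sigma\omega(\pi,\sigma)\,T(\sigma).
\]
Here $\sigma$ runs over the coarsenings of $\pi$ that merge classes only within blocks, and $T(\sigma)$ is the unrestricted sum over the indices of the classes of $\sigma$. The modulus $|\omega(\pi,\sigma)|$ is the product of $(z-1)!$ over the sizes $z$ of the merged groups.

Suppose that $\sigma$ has $|\pi|-x$ classes and $\lambda-y$ link components. Every position lies on one link, so the link graph on the classes of $\sigma$ has even degrees. Lemma \ref{euler}, applied to each component, gives
\[
|T(\sigma)|\le r^{\lambda-y-1}\tr R .
\]

At most $2y$ link nodes of $\pi$ become connected to other link nodes. A class in a plain node can be merged only if its node is one of these. Therefore $x\le10(c+s)+4y$.

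For a given $x$, the sum of $|\omega(\pi,\sigma)|$ is at most the number of permutations of $|\pi|$ elements with $|\pi|-x$ cycles. Each of these is a product of $x$ transpositions, so this number is at most $(\nu^2/2)^x$. We can take $a\ge8$, so that $\nu^8\le r/2$. The index sum is then bounded in modulus by
\begin{equation}\label{index}
r^{\lambda-1}\tr R\sum_{y\ge0}2\nu^{20(c+s)+8y}r^{-y}
\le4\nu^{20(c+s)}r^{\lambda-1}\tr R .
\end{equation}

\medskip
{\bf Step 4: the number of partitions.} We claim that at most $\nu^{Cs(c+1)}$ partitions of cycle rank $c$ occur.

First consider one walk $\gamma\in\cW^+$, and let $\gamma^-\in\cW$ be obtained by deleting its last hop. The graph $\Gamma(\gamma^-)$ has cycle rank at most one and at most two leaves. By Lemma \ref{graphs}(ii) and (iii), there are at most $\nu^C$ choices for this graph together with its route. Each of the last two positions of $\gamma$ is new or repeats an earlier one. Thus there are at most $\nu^C$ possibilities for the coincidences of sites within $\gamma$.

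Next, the positions at which $\gamma$ visits a site for the first time form at most five intervals. Indeed, when an interval of $\gamma^-$ other than the first begins, its route enters a node of $\Gamma(\gamma^-)$ along an old edge and leaves along a new one. There are two possibilities.
\begin{itemize}
\item The node already has two used edges. By Lemma \ref{graphs}(i), this happens at most twice.
\item The node has just one used edge. Since the route is non-backtracking, it is the initial node. This happens at most once.
\end{itemize}
So $\gamma^-$ has at most four intervals, and the last hop adds at most one.

Now choose the multigraph $\Gamma(\pi)$. By Lemma \ref{graphs}(ii), there are at most $\nu^{C(c+s)}$ choices. Fix a spanning tree in it. Each of the above intervals traces a route with distinct edges in $\Gamma(\pi)$. Such a route is determined by its endpoints and the ordered list of its oriented non-tree edges, of which there are at most $c$.

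Hence each walk can be placed in $\Gamma(\pi)$ in at most $\nu^{C(c+1)}$ ways. The placements of the $2s$ walks determine $\pi$, and the claim follows.

\medskip
{\bf Step 5: summation.} Given $\pi$, a choice of blocks colors the hop nodes so that consecutive hops of each walk have different colors. This constraint graph has at most $2s$ components. Hence there are at most $4^s(q-1)^\beta$ colorings. Also, $w_j^{2s}\le(q-1)^{-2js}$ and $r/k=(q-1)\mu$.

By Step 1, (\ref{rank}) and (\ref{index}), the absolute values of the patterns with partition $\pi$ sum to at most
\[
4^{s+1}\nu^{20(c+s)}\,W\,r^{-c}\tr R,\qquad W=(q-1)^{-(2js-|\pi|)}\mu^t .
\]
Write $j_0=\min\{j,2\}$ and use (\ref{tbound}). If $q\ge3$, then $1/(q-1)\le\theta$, and so
\[
W\le\mu^{j_0}\theta^{2js-|\pi|+2t-2j_0}\le16\mu^{j_0}\theta^{2j}.
\]
If $q=2$, then the walks of $\cW$ are self-avoiding. Hence $2t\ge|\pi|\ge2j-2$, and
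\[
W=\mu^t\le\mu^{j_0}\theta^{2t-2j_0}\le64\mu^{j_0}\theta^{2j}.
\]

Combine these bounds with Step 4. For a sufficiently large constant $a$, the patterns of cycle rank $c$ contribute at most $\frac12\mu^{j_0}\theta^{2j}\Lambda(\Lambda/r)^c\tr R$. Summing over $c\ge c_0$ proves Lemma \ref{moment}.\qed

\subsection{Estimates for the left inverse}

Let $\Theta$ denote quantities bounded by $C(1-\mu)^{-C}$. Assume that
\begin{equation}\label{stand}
(4J^2)^a\le r/2,\qquad r\ge3 .
\end{equation}
Since $1-\theta\ge(1-\mu)/2$, this holds whenever $r\ge C(1-\mu)^{-C}$. Note also that $\sum_jj^{C}\theta^{j/2}\le\Theta$.

\begin{lemma}\label{est}
Under (\ref{stand}), for every unit vector $u$ with $V^Tu=0$,
\begin{align}
\E\|D\|_F^2&\le\Theta\,\mu^2r^{-c_*},\label{estD}\\
\E\|L_0u\|^2&\le(1+\Theta r^{-1/2})\,\frac r{l(1-\mu)}.\label{estL}
\end{align}
\end{lemma}

\begin{proof}
Let $D_j$ be the part of (\ref{eqD}) made of the walks of length $j$, where $2\le j\le J$. If $j<J$, these walks have cycle rank at least $c_*+1$. Lemma \ref{moment}, for $s=1$ and $R=P$, gives
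\[
\E\|D_j\|_F^2\le\mu^2\theta^{2j}(4j)^{3a}r^{-c_*}.
\]
For $j=J$, use $c_0=0$ and $\theta^J\le r^{-2}$ to obtain $\E\|D_J\|_F^2\le\mu^2\theta^J(4J)^a/r$. Minkowski's inequality now gives (\ref{estD}).

Split the sum (\ref{eqLu}) into $y+y'$, where $y$ collects the self-avoiding walks. Lemma \ref{moment}, for $c_0=1$ and $R=uu^T$, and Minkowski's inequality give $\E\|y'\|^2\le\Theta\mu/r$.

The parts of $y$ of different lengths are orthogonal in expectation, because their monomials in the signs have different degrees. The patterns of positive cycle rank contribute at most $\Theta\mu/r$ to $\E\|y\|^2$.

It remains to consider two self-avoiding walks of length $j$ with a nonzero expectation and $c(\pi)=0$. Their routes start at the same node of the tree $\Gamma(\pi)$, and each uses every edge exactly once. Hence the walks coincide. For a fixed sequence of blocks their index sum has nonnegative terms and is at most
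\[
\sum P_{i_1i_1}P_{i_1'i_2}^2\cdots P_{i_{j-1}'i_j}^2\,u_{i_j'}^2
=(\tr P)\|P\|_F^{2(j-1)}\le r^j .
\]
There are $1/w_j$ sequences of blocks. These terms therefore contribute at most
\[
\sum_{j\ge1}w_j(r/k)^j=\frac rl\sum_{j\ge1}\mu^{j-1}=\frac r{l(1-\mu)}.
\]
Since $\mu\le2r/l$, one more application of Minkowski's inequality gives (\ref{estL}).
\end{proof}

\subsection{Low-rank approximation: completion of the proofs}

Let $V$ consist of leading right singular vectors of $M$. For $0<\delta\le1/2$, let $\cE$ be the event $\|D\|_F\le\delta$. On this event $\|Lu\|\le\|L_0u\|/(1-\delta)$. Lemmas \ref{red} and \ref{est} give
\begin{equation}\label{final}
\mathbb P(\cE^c)\le\frac{\Theta\mu^2}{\delta^2r^{c_*}},\qquad
\E\big[1_\cE(\Delta^2-\tau_r^2)\big]\le\frac{1+\Theta r^{-1/2}}{(1-\delta)^2}\cdot\frac{r\,\tau_r^2}{l(1-\mu)} .
\end{equation}

To prove Theorem \ref{th2}, take $\delta=r^{-1/3}$ and note that $l(1-\mu)=p-r/(q-1)$. The assumption $\eta\le1/2$ implies (\ref{stand}). Division by $\mathbb P(\cE)$ changes only the constant in $\eta$.

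To prove Theorem \ref{th1}, take $\delta=1/2$. There is an absolute constant $r_0$ such that (\ref{stand}) holds for $r\ge r_0$ and $\mu\le1/2$. The construction and Lemma \ref{est} allow any upper bound on the number of columns of $V$. We can therefore apply them with $\max\{r,r_0\}$ in place of $r$, keeping $V$ unchanged. For $l\ge Cr$ the resulting $\mu$ is at most $1/2$ and is $O(r/l)$, and the theorem follows from (\ref{final}).\qed

\subsection{Conditioning: completion of the proof}

Write $Y_g=B_g^TV$ and $Y=B^TV/\sqrt q$, so that $G=Y^TY$. By Lemma \ref{ident}, on the event $\cE$ the matrix
\[
T=\sqrt q\,(I-D)^{-1}(Z_1Y_1^T~|~\dots~|~Z_qY_q^T)
\]
is a left inverse of $Y$. Hence
\begin{equation}\label{omega}
G^{-1}\preceq TT^T=(I-D)^{-1}\Omega(I-D)^{-T},\qquad
\Omega=q\sum_g(Z_g+Z_g')Z_g^T,
\end{equation}
where $Z_g'=Z_gV^TN_gV$.

Apart from the term $I/q$ in $Z_g$, each of the matrices $Z_g$, $Z_g'$ and $G-I$ is a sum over $j\le J$ of matrices $V^TXV$ covered by Lemma \ref{moment}, with coefficients of modulus at most one. If $(4Js)^{as}\le r/2$, each of these three matrices $Z$ therefore satisfies
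\begin{equation}\label{schatten}
\big(\E\|Z\|_{(2s)}^{2s}\big)^{1/(2s)}
\le r^{1/(2s)}\Big(1+\sum_{j\le J}(4js)^{a/2}\theta^{j/s}\Big).
\end{equation}

Take the largest integer $s$ such that $(4J^2)^{as}\le r/2$. By (\ref{stand}), $1\le s\le J$, and by maximality $r^{1/(2s)}\le2(4J^2)^a$. The right-hand side of (\ref{schatten}) is then at most $J^C$. Thus $\E\|G\|\le J^C$ and $\E\|\Omega\|\le q^2J^C$. Since $\|G^{-1}\|\le4\|\Omega\|$ on $\cE$, Theorem \ref{th3} follows.\qed

\medskip
For a fixed $s$, the same argument shows that very few singular values of $Y$ are small.

\begin{corollary}\label{negmom}
Fix an integer $s\ge1$, and let $q=2$ and $l\ge C_sr$. There is an event $\cE$ of probability at least $1-C_s(r/l)^2$ on which $G$ is nonsingular, and $\E[1_\cE\tr G^{-s}]\le C_sr$.
\end{corollary}

\begin{proof}
As before, we can assume that $r$ exceeds a constant depending on $s$, and that $\mu\le1/2$. Then (\ref{schatten}) applies, and its right-hand side is at most $C_sr^{1/(2s)}$. H\"older's inequality gives $\E\|\Omega\|_{(s)}^s\le C_sr$. Apply (\ref{omega}) on the event $\|D\|_F\le1/2$.
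\end{proof}

\section{Conclusions: Three Extensions}\label{sext}

\subsection{Least Squares Regression}\label{slsr}

Algorithm \ref{alg} benefits from any left inverse, but regression applies the pseudo inverse, and so it needs another argument. We show that a single block barely underestimates the residual of the solution, provided that the other blocks satisfy Corollary \ref{negmom}.

\begin{lemma}\label{loo}
Let $S=B_1^T$, and let $u$ be a unit vector with $V^Tu=0$. Fix a positive definite matrix $H$ and a vector $x_0$. Let $x$ minimize
\[
\Phi(x)=(x-x_0)^TH(x-x_0)+\|S(u-Vx)\|^2,
\]
and write
\[
y=u-Vx,\qquad \rho=\frac{1+\tr H^{-1}+\tr H^{-10}}k,\qquad K=1+x_0^THx_0 .
\]
If $\rho\le\rho_0$, a small absolute constant, then $\E\|y\|^2\le\E\|Sy\|^2+C\rho K$.
\end{lemma}

\begin{proof}
Let $v_i^T$ be the rows of $V$, let $u_i$ and $y_i$ be the coordinates of $u$ and $y$, and let $s_i$ be the columns of $S$. Let $S_i$ be $S$ with its $i$th column replaced by zero. Write
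\[
|v|^2=v^TH^{-1}v,\qquad f(v)=|v|^2(1+|v|^2)^4 .
\]
Let $\chi$ and $\chi_i$ be the averages of $f$ over the $k$ rows of $SV$ and $S_iV$, respectively.

\medskip
{\bf Step 1: moment estimates.} Since $\|v_i\|\le1$, Jensen's inequality gives $|v_i|^{2s}\le v_i^TH^{-s}v_i$. Hence $\sum_i|v_i|^{2s}\le\rho k$ for $1\le s\le10$.

A row $w$ of $SV$ or $S_iV$ is a sum of independent vectors, each equal to $\pm v_{i'}$ with total probability $1/k$ and to zero otherwise. Rosenthal's inequality gives $\E|w|^{2s}\le C\rho$ for $1\le s\le10$.

The matrices $SV$ and $S_iV$ differ in one row, and
\[
|f(w\pm v)-f(w)|\le C|v|(1+|w|+|v|)^9,\qquad f(w\pm v)\le C(f(w)+f(v)).
\]
The first bound gives $\E(\chi-\chi_i)^2\le C(|v_i|^2+|v_i|^{20})/k^2$. Using also the Efron--Stein inequality and the second bound, we obtain
\begin{equation}\label{chi}
\E\chi\le C\rho,\qquad \Var\chi\le C\rho/k,\qquad \chi_i\le C(\chi+\rho).
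\end{equation}

{\bf Step 2: leaving out one column.} Let $x^{(i)}$ minimize
\[
\Phi_i(x)=(x-x_0)^TH(x-x_0)+\|S_i(u-Vx)\|^2+(u_i-v_i^Tx)^2 .
\]
This vector is independent of $s_i$, and
\[
\Phi(x)=\Phi_i(x)+2(u_i-v_i^Tx)\cdot s_i^TS_i(u-Vx).
\]
Let $\alpha_i=y_i$ and $\phi_i$ be the values of the two factors in the last product at the minimizer $x$. Let $\hat\alpha_i$ and $\hat\phi_i$ be their values at $x^{(i)}$. Then
\begin{equation}\label{gap}
\|y\|^2-\|Sy\|^2=-\sum_i\alpha_i\phi_i .
\end{equation}

Fix $i$ and write $v=v_i$, $w=V^TS_i^Ts_i$, and $\Sigma=H+V^TS_i^TS_iV+vv^T$. Put
\[
\ell_v=v^T\Sigma^{-1}v,\quad \ell_w=w^T\Sigma^{-1}w,\quad z=v^T\Sigma^{-1}w,\quad \kappa=(1+z)^2-\ell_v\ell_w .
\]
Up to sign, $w$ is a row of $S_iV$. Hence $\Sigma=\Sigma_0+vv^T+ww^T$ with $\Sigma_0\succeq H$. The matrix $\left(\begin{smallmatrix}\ell_v&z\\z&\ell_w\end{smallmatrix}\right)$ therefore lies between $0$ and $I_2$, and so
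\[
\ell_v\le\min\{1,|v|^2\},\quad \ell_w\le\min\{1,|w|^2\},\quad |z|\le\min\{\tfrac12,\sqrt{\ell_v\ell_w}\}.
\]

Write $|v|_0^2=v^T\Sigma_0^{-1}v\le|v|^2$. The determinant lemma gives
\[
\kappa=\frac{\det(\Sigma_0+(v+w)(v+w)^T)}{\det\Sigma}
\ge\frac{1+|v+w|_0^2}{(1+|v|_0^2)(1+|w|_0^2)} .
\]
We have $1+|w|_0^2\le2(1+|v+w|_0^2)(1+|v|_0^2)$, and the same holds with $v$ and $w$ interchanged. Consequently
\begin{equation}\label{kappa}
\ell_v/\kappa^2\le4f(v),\qquad \ell_w/\kappa^2\le4f(w).
\end{equation}

Stationarity of $\Phi$ means that $\Sigma(x-x^{(i)})=\phi_iv+\alpha_iw$. Multiply this by $v^T\Sigma^{-1}$ and by $w^T\Sigma^{-1}$, and solve the two resulting equations:
\begin{equation}\label{solve}
\kappa\alpha_i=(1+z)\hat\alpha_i-\ell_v\hat\phi_i,\qquad
\kappa\phi_i=(1+z)\hat\phi_i-\ell_w\hat\alpha_i .
\end{equation}
It follows that
\[
\kappa^2(\hat\alpha_i\hat\phi_i-\alpha_i\phi_i)
=\big(\kappa^2-(1+z)^2-\ell_v\ell_w\big)\hat\alpha_i\hat\phi_i
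+(1+z)(\ell_w\hat\alpha_i^2+\ell_v\hat\phi_i^2).
\]
The coefficient of $\hat\alpha_i\hat\phi_i$ on the right has modulus at most $C\sqrt{\ell_v\ell_w}$. By (\ref{kappa}),
\begin{equation}\label{one}
\hat\alpha_i\hat\phi_i-\alpha_i\phi_i\le C\big(f(w)\hat\alpha_i^2+f(v_i)\hat\phi_i^2\big).
\end{equation}

{\bf Step 3: summation.} Average over $s_i$ with the other columns fixed. Then $\hat\alpha_i$ is constant, $\hat\phi_i$ has mean zero and mean square at most $\Phi_i(0)/k$, and $f(w)$ has mean $\chi_i$. Since $\E\|Su\|^4\le3$, and likewise for $S_i$, both $\Phi(0)$ and $\Phi_i(0)$ have second moments at most $CK^2$. Now (\ref{gap}) and (\ref{one}) give
\[
\E\|y\|^2-\E\|Sy\|^2\le C\sum_i\E[\chi_i\hat\alpha_i^2]+C\rho K .
\]
By (\ref{solve}), $\hat\alpha_i^2\le C(y_i^2+|v_i|^2\hat\phi_i^2)$. Together with (\ref{chi}), this yields
\[
\sum_i\E[\chi_i\hat\alpha_i^2]
\le C\,\E[(\chi+\rho)\|y\|^2]+C\sum_i\frac{|v_i|^2}k\E[\chi_i\Phi_i(0)].
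\]
The last sum is at most $C\rho K$ by the Cauchy--Schwarz inequality.

Finally, $x^THx\le4\Phi(0)$ and $\|H^{-1}\|\le\sqrt{\rho k}$. Hence $\|y\|^2=1+\|x\|^2\le1+4\sqrt{\rho k}\,\Phi(0)$, and
\[
\E[\chi\|y\|^2]\le\E\chi\cdot\E\|y\|^2+\sqrt{\Var\chi}\,\sqrt{\E\|y\|^4}
\le C\rho\,\E\|y\|^2+C\rho K .
\]
We have shown that $(1-C\rho)\E\|y\|^2\le\E\|Sy\|^2+C\rho K$. Since $\E\|Sy\|^2\le\E\Phi(0)=K$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $V$ be an orthonormal basis of the range of $A$. For each block $g$ put
\[
H_g=\sum_{g'\ne g}V^TB_{g'}B_{g'}^TV,
\]
and let $\rho_g$ be the parameter of Lemma \ref{loo} for $H=H_g$.

Apply Corollary \ref{negmom}, for $s=20$, to two of the blocks other than $g$. Let $\cE_g$ be the intersection of its event with the event $\rho_g\le\rho_0$. Then $\cE_g$ is independent of $B_g$. Since $H_g\succeq G$ for the matrix $G$ of these two blocks, we have $\rho_g^2\le Cd(d+\tr G^{-20})/k^2$. Hence
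\[
\E[1_{\cE_g}\rho_g^2]\le C(d/k)^2,\qquad \mathbb P(\cE_g^c)\le C(d/k)^2 .
\]
Let $\cE=\bigcap_g\cE_g$. This event does not depend on $b$. On it $B^T$ is injective on the range of $A$, which settles the case of a consistent system.

Otherwise, after a shift and a scaling, we can assume that $b=u$ is a unit vector with $V^Tu=0$. The residual $y=u-Vx$ of the sketched solution minimizes $\sum_g\|B_g^Ty\|^2$.

Condition on all blocks except $B_g$. On $\cE_g$ the objective equals $\Phi$ of Lemma \ref{loo}, with $S=B_g^T$ and $H=H_g$, plus a nonnegative constant. Thus $K\le1+\sum_{g'\ne g}\|B_{g'}^Tu\|^2$. The lemma and the Cauchy--Schwarz inequality give
\[
\E[1_\cE\|y\|^2]\le\E[1_{\cE_g}\|y\|^2]\le\E\|B_g^Ty\|^2+C_qd/l .
\]
Average over $g$, and note that $\sum_g\E\|B_g^Ty\|^2\le\sum_g\E\|B_g^Tu\|^2=q$. We obtain $\E[1_\cE\|y\|^2]\le1+C_qd/l$. It remains to divide by $\mathbb P(\cE)$.
\end{proof}

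For $q=2$, Theorem \ref{th3} and the bound $\E\|V^TBB^Tu/q\|^2\le d/l$ give $(1+\epsilon)$-accuracy with $l=d(\ln 3d)^{O(1)}/\epsilon$. We do not know whether the logarithmic factor can be removed in this case.

\subsection{Single-pass computation of low-rank generators}

The product $Q^TM$ in Algorithm \ref{alg} can be replaced by a second very sparse sketch.

\begin{corollary}
Let $B$ be $2$-sparse with $l\ge Cr/\epsilon$ columns, where $0<\epsilon\le1$. Let $F$ be an independent $3$-sparse multiplier with $m$ rows and at least $Cl/\epsilon$ columns. Then, with probability at least $0.9$,
\[
\|M-MB(F^TMB)^+F^TM\|_F\le(1+\epsilon)\tau_r .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th1}. Then apply Theorem \ref{th4} to $A=MB$ and to each column of $M$. Its event is the same for all columns, so we can sum the excess squared errors and use Markov's inequality.
\end{proof}

The sketches $MB$ and $F^TM$ take one pass over $M$ and at most $5\nnz(M)$ additions and subtractions, regardless of $r$ and $\epsilon$. This applies, in particular, to the off-diagonal blocks whose generators are needed in the Fast Multipole Method (cf. \cite[Section 6.2]{PZS}).

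\subsection{Preconditioning of the Conjugate Gradient algorithms}

Let $A$ be an $n\times d$ matrix of rank $d$, and let $B^TA=QR$ be a thin QR factorization. The condition number of $AR^{-1}$ is $(\|G\|\,\|G^{-1}\|)^{1/2}$, where $G$ is defined by an orthonormal basis of the range of $A$.

By Theorem \ref{th3}, this number is polylogarithmic in $d$ with probability $0.99$ in both of the following cases:
\begin{itemize}
\item $q=2$ and $l\ge Cd$;
\item $q\ge3$ and $\delta>0$ are fixed, $l\ge(1+\delta)\frac q{q-1}d$, and $d$ is large.
\end{itemize}
The Conjugate Gradient algorithm, applied to the preconditioned normal equations, then reduces the error in the energy norm by a factor $\xi$ in $(\ln 3d)^{O(1)}\ln(2/\xi)$ iterations.

\bigskip
\noindent{\bf\Large Appendix: Auxiliary Results}
\appendix

\section{Graphs}

\begin{lemma}\label{euler}
Consider a connected multigraph, with loops allowed, whose degrees are positive and even. Let each edge $e=\{x,y\}$ carry a symmetric $n\times n$ matrix $A_e$ with $\|A_e\|\le1$. Then
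\[
\Big|\sum_{i}\prod_{e=\{x,y\}}(A_e)_{i(x)i(y)}\Big|\le\min_e\|A_e\|_{(1)},
\]
where $i$ runs over all maps from the vertices to $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
List the edges along an Euler circuit, and give each visit to a vertex its own index. For two successive visits to one vertex, with indices $i$ and $i'$, impose $i=i'$ by the factor $\E[\varepsilon_i\varepsilon_{i'}]$, where $\varepsilon$ is a fresh vector of independent signs. The sum becomes $\E\tr(A_1D_1A_2D_2\cdots)$ for diagonal sign matrices $D_t$. Bound one factor $A_e$ in the nuclear norm and all other factors in the spectral norm.
\end{proof}

\begin{lemma}\label{graphs}
Consider connected loopless multigraphs with at least one and at most $\nu$ edges, $\nu\ge2$, having cycle rank $c$ and at most $z$ leaves.

(i) The sum of $\deg-2$ over the nodes of degree at least three is at most $2c-2+z$.

(ii) Up to isomorphism, there are at most $\nu^{C(c+z)}$ such multigraphs.

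(iii) If $c\le1$, at most two non-backtracking routes have a given initial node, final node, and length.
\end{lemma}

\begin{proof}
The sum of $\deg-2$ over all nodes equals $2c-2$, which gives (i).

For (ii), suppress the nodes of degree two, keeping one if the graph is a cycle. By (i), $O(c+z)$ nodes and edges remain. Specify the endpoints and the original length of each remaining edge.

Part (iii) is clear for a tree. If $c=1$, a non-backtracking route between given nodes is determined by its signed displacement along the cycle. Its length strictly increases with the modulus of this displacement.
\end{proof}

\section{Probabilistic Inequalities}

{\bf Rosenthal's inequality} (see \cite{Pi}). Independent mean-zero random vectors $\xi_i$ in a Hilbert space satisfy, for $s\ge1$,
\[
\E\Big\|\sum_i\xi_i\Big\|^{2s}\le C_s\Big[\Big(\sum_i\E\|\xi_i\|^2\Big)^s+\sum_i\E\|\xi_i\|^{2s}\Big].
\]

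\noindent{\bf The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $\chi$ and $\chi_i$ be square-integrable functions of independent random variables, where $\chi_i$ does not depend on the $i$th variable. Then $\Var\chi\le\sum_i\E(\chi-\chi_i)^2$.

\end{document}
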